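# Many Groups at the Rate of One: Minimax Regret for Group Fairness in Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning with $Z$ groups that have different unknown dynamics. In every episode, their expected returns must stay within $\epsilon$ of one another on each of $M$ tasks. Song et al. (2025) state a regret bound with leading term $ZH^3\sqrt{S^3AK}/\Delta$, where $\Delta$ is the margin of a given fair policy. We show that all groups can be learned together at the rate of one unconstrained MDP. With high probability, every policy our algorithm deploys is fair. After a burn-in, the $k$-th policy is within $w_k$ of the best $(\epsilon-w_k)$-fair policy, where $w_k=\tilde O(\sqrt{H^3SA/k})$. For large $K$, the minimax regret is $\tilde\Theta(Z\sqrt{H^3SAK})$ with one task and $\tilde\Theta(\frac{ZH}{\Delta}\sqrt{H^3SAK})$ with two or more. A second bound, valid for all $K$, has regret per group that is only polylogarithmic in $Z$ and $M$.

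## 1 Introduction

A system that learns from its users affects them while it learns, so fairness should hold throughout training. Satija et al. (2023) formalized this for returns, and Song et al. (2025) extended it to several tasks. Two scenarios motivate the questions we address.

**Scenario 1: Many groups.** Crossing a few sensitive attributes produces many groups. Uncertainty about any one of them forces caution for all of them, and different groups may be uncertain at different times. Algorithms for a single constrained MDP do not resolve this, however sharp they are. Passing to the disjoint union of the groups multiplies the numbers of states and episodes by $Z$ and divides the margin by $Z$. Even a $\sqrt{SK}/\Delta$ bound then grows as $Z^2$. We show that the optimal growth is $Z$.

**Scenario 2: A barely fair starting policy.** Earlier bounds for this problem divide their leading term by $\Delta$. We replace this factor by the welfare that is actually lost when the tolerance is tightened. That loss rate is at most one for a single task. With two tasks it can be of order $H/\Delta$, and no algorithm avoids paying for it.

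## 2 Related Works

**Group Fairness in Reinforcement Learning.** Chi et al. (2022) study parity of returns, and Satija et al. (2023) enforce it during learning. Theorems 1.1 and 1.2 of Song et al. (2025) state zero violation and, for each task, regret
$$\tilde O\Big(\frac{ZH^3}{\Delta}\sqrt{S^3AK}+\frac{Z^2MH^5S^3A}{\min\{\Delta,\Delta^2\}}\Big).\tag{1}$$
No algorithm can satisfy (1) for each task separately (Proposition 2), so we compare with its average over tasks. Their proof also chooses a mixing coefficient for each pair of groups, whereas feasibility needs one coefficient for all pairs. We prove linear growth in $Z$ by a different argument. Eaton et al. (2025) handle many groups under a minimax-reward criterion, with a guarantee for the returned policy.

**Safe Exploration in One MDP.** The zero-violation bounds of Liu et al. (2021) were improved by Bura et al. (2022) and then by Yu et al. (2024), whose leading term is $H^{2.5}S\sqrt{AK}/\Delta$. Liu, Li and Yang (2025) obtain optimal sample complexity for one constraint, but allow violations in individual training episodes. Stradi et al. (2025) explore by randomizing with the baseline at the start of an episode, as we do. Zuo and Stradi (2026) replace the baseline's margin by the Slater margin, with adversarial losses.

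**Tools.** Our coordination rule adapts exponential weighting for online load balancing (Aspnes et al., 1997; see also Kesselheim and Singla, 2020). Discarding rare transitions to get multiplicative accuracy appears in Zhang et al. (2022) and Li and Tsuchiya (2026). We also use the law of total variance (Azar et al., 2017), leverage scores (Spielman and Srivastava, 2011), and the log-determinant potential (Abbasi-Yadkori et al., 2011). Our lower bound embeds the tree of Domingues et al. (2021). Its amplification by $1/\Delta$ is in the spirit of Vaswani et al. (2022).

## 3 Multi-Task Group Fairness in Finite-Horizon MDPs

### 3.1 Preliminaries

The groups share $S$ states, $A$ actions, a horizon $H$, and deterministic rewards $r_1,\dots,r_M$ with values in $[0,1]$. Rewards are revealed on a visit. Group $z$ has a known initial distribution and an unknown step-dependent kernel $P_z$. Each episode produces one trajectory per group.

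A *policy* assigns to each group a finite mixture of Markov policies, with the component drawn at the start of the episode. Mixtures attain the same returns as Markov policies. Let $J(\pi)\in[0,H]^{Z\times M}$ be the matrix of expected returns, and let $\|\cdot\|$ be the maximum norm.

We write $i=(h,s,a)$ for a *triple*, $n=HSA$ for the number of triples, and $x=(h+1,s')$ for a successor. After step $H$ the successor is a dummy. The probability of visiting $i$ is $d^\pi(i)$. Products and quotients of vectors are entrywise. We omit $z$ when discussing one group.

### 3.2 Group Fairness

Let $\mathrm{gap}(c)=\max_{m,z,z'}|c_{zm}-c_{z'm}|$. This function is convex and 2-Lipschitz. Given $\epsilon\in(0,H]$, a policy is *fair* if $\mathrm{gap}(J(\pi))\le\epsilon$.

**Assumption 1 (Initial fair policy).** The learner is given $\pi^0$ with $\mathrm{gap}(J(\pi^0))\le\epsilon^0<\epsilon$. It need not know $\epsilon^0$. Put $\Delta=\epsilon-\epsilon^0$.

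A *welfare* is a concave, 1-Lipschitz function $F:[0,H]^{Z\times M}\to[0,H]$. Examples are the average entry and the smallest entry. Define
$$F^*(\lambda)=\max\{F(J(\pi)):\mathrm{gap}(J(\pi))\le\lambda\}.$$
This function is concave and nondecreasing. When $F$ is the average entry, we set
$$\mathrm{Reg}(K)=Z\sum_{k\le K}\big(F^*(\epsilon)-F(J(\pi^k))\big).$$
This is the regret of Song et al., averaged over tasks.

### 3.3 Algorithm for Zero Violation with Many Groups

The algorithm keeps an incumbent policy $\bar\pi$ and repeatedly tries to move its returns into a better set. Its main subroutine has the following guarantee. Let $\iota=\lceil C_0\ln(4ZMSAH^2/(\eta\delta))\rceil$, where $C_0$ is a large absolute constant.

**Proposition 1 (Transfer).** Given a policy $\bar\pi$, a closed convex set $\mathcal C\subseteq[0,H]^{Z\times M}$, $\eta\in(0,H]$ and $\delta\in(0,1)$, the procedure TRANSFER aborts or returns a policy after
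$$O\Big(\iota^{10}\min\Big\{\frac{H^4S^2A}{\eta^2},\ \frac{H^3SA}{\eta^2}+\frac{Z^2H^4S^3A}{\eta}\Big\}\Big)\tag{2}$$
episodes. With probability at least $1-\delta$:

- (a) every deployed policy has returns within $\eta$ of $\mathrm{conv}(\{J(\bar\pi)\}\cup\mathcal C)$;
- (b) a returned policy has returns within $\eta$ of $\mathcal C$;
- (c) if $J(\pi^*)\in\mathcal C$ for some policy $\pi^*$, the procedure does not abort.

**Killed Models.** A killed model is a substochastic kernel with missing mass $b(i)$. On reaching $i$, the episode ends with probability $b(i)$, before any reward is paid. The occupancy measures of such a model form a polytope. Each point $y$ of it is realized by the Markov policy $\pi(y)$, which chooses $a$ with probability proportional to $y(h,s,a)$. Its returns in the model are
$$R(y)_m=\sum_i y(i)(1-b(i))r_m(i).$$
Unvisited triples will always have $b(i)=1$, so $R$ is computable.

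**Coordination.** TRANSFER runs for $T$ rounds. In each round, group $z$ receives a *plan* $y_z$, which is an occupancy measure of its current killed model. It also receives a *promise* $c_z\in[0,H]^M$. Appendix A specifies the admissible pairs $(y_z,c_z)$, a cost $g_z\ge0$, a bonus $\beta_z\ge0$, and a budget $B$. Each group has an epoch index $e_z$, initially $0$. The round solves the convex program
$$\min\ \sum_z2^{e_z}\langle y_z,g_z-\beta_z\rangle\quad\text{over admissible pairs with }c\in\mathcal C.\tag{3}$$
If a plan takes the sum of $\langle y_z,g_z\rangle$ over the group's current epoch above $3B$, it is a *closing* plan and $e_z$ increases by one. All other plans are *accepted*. The procedure aborts if (3) is infeasible or if some $2^{e_z}$ exceeds $2Z$.

**Portfolios.** After round $l$, each group holds a *portfolio*: a weighted list of policies with total weight $l$. It deploys each listed policy with probability equal to its weight divided by $T$, and deploys $\bar\pi_z$ otherwise. After round $T$, this policy is returned.

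A new plan moves only probability $1/T$. Each group therefore accumulates its own error, and errors of different groups never add. The drawback is that a new plan generates data slowly. The cost $g_z$ measures this delay, and the weights $2^{e_z}$ keep every group's total cost small.

### 3.4 Theoretical Guarantees

For an absolute constant $C$, define
$$w_k=C\ln^{12}\!\Big(\frac{4ZMSAHk}{\delta}\Big)\min\Big\{\sqrt{\frac{H^4S^2A}{k}},\ \sqrt{\frac{H^3SA}{k}}+\frac{Z^2H^4S^3A}{k}\Big\}.$$

**Theorem 1 (Fairness and optimality in every episode).** Under Assumption 1, for any welfare $F$ and $\delta\in(0,1)$, the algorithm of Appendix A.1 satisfies the following with probability at least $1-\delta$. Every $\pi^k$ is fair, and whenever $w_k\le\Delta$,
$$F(J(\pi^k))\ge F^*(\epsilon-w_k)-w_k.$$

The first expression in $w_k$ shows that a number of episodes polylogarithmic in $Z$ and $M$ suffices. The second gives the optimal rate for large $k$. To state the regret, let
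$$\Gamma=\frac{F^*(\epsilon)-F^*(\epsilon^0)}{\Delta}\le\frac H\Delta .$$

**Theorem 2 (Regret bound).** Let $F$ be the average entry. On the event of Theorem 1, for all $K$,
$$\mathrm{Reg}(K)=\tilde O\Big(\frac{ZH}{\Delta}\min\Big\{\sqrt{H^4S^2AK},\ \sqrt{H^3SAK}+Z^2H^4S^3A\Big\}\Big)\tag{4}$$
and
$$\mathrm{Reg}(K)=\tilde O\Big(Z(1+\Gamma)\sqrt{H^3SAK}+\frac{ZH^4SA}{\Delta^2}+\frac{Z^3H^5S^3A}{\Delta}\Big).\tag{5}$$
If $M=1$, then $\Gamma\le1$.

For all parameter values, (4) improves the first term of (1) by $\sqrt S$ and removes the second term. For $K\ge Z^4H^5S^5A$, the improvement is $S\sqrt H$. By concavity, $\Gamma$ is also at most $H$ divided by the Slater margin. The leading terms cannot be improved further.

**Theorem 3 (Lower bound).** Let $Z,A\ge2$, $S\ge6$, $H\ge5\log_2S+10$, $0\le\epsilon^0<\epsilon\le H/48$, and $K\ge H^3SA/\Delta^2$. Consider any algorithm that, on every instance satisfying Assumption 1, is fair in all $K$ episodes with probability at least $3/4$. On some such instance, with probability at least $1/4$,
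$$\mathrm{Reg}(K)=\begin{cases}\Omega\big(Z\sqrt{H^3SAK}\big)&\text{if }M=1,\\[2pt]\Omega\big(\frac{ZH}{\Delta}\sqrt{H^3SAK}\big)&\text{if }M\ge2.\end{cases}$$

Finally, the average over tasks cannot be replaced by a bound for each task.

**Proposition 2 (Per-task regret).** For every algorithm, $Z$ and $K$, there is an instance with $S=4$, $A=H=M=\Delta=2$ and a unique optimal return matrix, on which some task has regret at least $ZK/4$ with probability at least $1/3$.

## 4 Conclusion

For large $K$, we have determined the minimax regret of multi-task group fairness up to logarithmic factors. Groups contribute only the factor $Z$ that comes from summing their returns. The initial margin enters the leading term exactly when there is more than one task.

The results have three limitations. The deployed policies are mixtures. The optimal rate needs a burn-in polynomial in $Z$, and only the weaker rate is proved without one. The constants and logarithmic powers are large.

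## A Algorithms for the Finite-Horizon Problem

### A.1 Outer Loop

Start with $\bar\pi=\pi^0$. In phase $j=1,2,\dots$, put $\eta_j=2^{-j}H$ and $\delta_j=\delta/(2j^2(j+1))$.

1. Run $\bar\pi$ for $\lceil4^j\ln(2ZM/\delta_j)\rceil$ episodes, and let $\hat J$ be the average observed return matrix. If $\mathrm{gap}(\hat J)>\epsilon-4\eta_j$, end the phase.
2. Set $v_-=F(\hat J)$ and $v_+=H$. Repeat the following $j$ times. Let $v=(v_-+v_+)/2$, and call TRANSFER with inputs $\bar\pi,\eta_j,\delta_j$ and
$$\mathcal C=\{c:\mathrm{gap}(c)\le\epsilon-5\eta_j,\ F(c)\ge v\}.$$
If it returns a policy, set $v_-=v$. Otherwise set $v_+=v$.
3. Replace $\bar\pi$ by the last policy returned in this phase, if there is one.

TRANSFER uses whichever version below has the smaller episode bound. Each call starts with no data. We write $N(i)$ and $N(i,x)$ for visit and transition counts.

### A.2 Basic Version

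Set $T=\lceil6000\,\iota^4H^4S^2A/\eta^2\rceil$ and $B=2\iota HT$. In round $t$, the killed model $\underline P_t(x|i)$ is the least $p\in[0,1]$ satisfying
$$|N(i,x)-N(i)p|\le\sqrt{2\iota N(i)p}+\iota.\tag{6}$$
Let $b_t$ be its missing mass. A pair is admissible if $y$ is an occupancy measure of this model and $\|c-R(y)\|\le H\langle y,b_t\rangle$. With $y_1,y_2,\dots$ denoting all the group's plans, set
$$Q_t=\sum_{s\le t}y_s,\qquad\nu_t=1+\frac1T\sum_{s<t}Q_s,\qquad g_t=\frac{1+Q_{t-1}}{\nu_t},\qquad\beta_t=0.$$
The portfolio gives weight one to each $\pi(y_s)$. One episode is run after each round.

### A.3 Refined Version

Put $n_0=800\iota H^2$, $\gamma=\eta/(8H)$ and $\psi(u)=2Hu+\sqrt u$. Given the counts, define
$$\mathcal K_i=\{x:N(i,x)\ge n_0\},\qquad b(i)=\min\{1,2Sn_0/N(i)\}.$$
Call $i$ *live* if $b(i)<1$. For live $i$, let $p_i$ and $p_i^0$ be the true and empirical laws of the successor, conditioned on $\mathcal K_i$. Any family $p'$ of laws on these sets defines a killed model $(1-b(i))p'_i$. Denote its occupancy measures by $d^{\pi,p'}$ and their polytope by $\mathcal D(p')$.

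**Stage 1: Coarse Model.** Before each episode, maximize $U=\sum_z\langle y_z,b_z\rangle$ subject to
$$c\in\mathcal C,\qquad y_z\in\mathcal D(p_z^0),\qquad\|c_z-R(y_z)\|\le\psi(\langle y_z,b_z\rangle).$$
Abort if this is infeasible, and end the stage if $U\le\gamma$. Otherwise each group plays $\pi(y_z)$ with probability $\alpha=\min\{1,\eta/(2\psi(U))\}$, and plays $\bar\pi_z$ with the remaining probability. Abort if the number of episodes reaches
$$K_1=\big\lceil120\,\iota ZnSn_0\,(H/\eta+\sqrt H\,\eta^{-3/2})\big\rceil.$$
At the end of the stage, freeze $N,\mathcal K,b,p$ and $p^0$.

**Stage 2: Data Banks.** Set $T=\lceil2\cdot10^8\iota^9H^2n/\eta^2\rceil$ and $B=4000\iota^2nT$. Create a *bank* $(z,e,\tau)$ for every group $z$, every $e\ge0$ with $2^e\le2Z$, and every power of two $\tau\le T$. For each live $i$, a bank lists the successors in $\mathcal K_i$ observed in the trajectories assigned to it.

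For each $(e,\tau)$, run every Stage 1 policy 13 more times, and assign group $z$'s trajectories to $(z,e,\tau)$. Then begin the rounds of Section 3.3. After each round, run the deployed policy once for each $\tau$, and assign group $z$'s trajectory to $(z,e_z,\tau)$.

**Stage 2: Costs and Plans.** Each epoch of a group has its own clock $t=1,2,\dots$ and its own plans $y_1,y_2,\dots$. Let $\tau(t)$ be the largest power of two at most $t$, and let $t_0$ be the least power of two at least $2n$. Put
$$Q_t=\sum_{s\le t}y_s,\qquad W_t=\sum_{s\le t}s\,y_s,\qquad u_t=t+W_{t-1},\qquad\nu_t=N+\frac1{12T}\sum_{s<t}Q_s.$$
For live $i$, define the following, with matrices indexed by all successors:
$$\Sigma_i=(1-b(i))\big(\mathrm{diag}\,p_i^0-p_i^0p_i^{0\top}\big),\qquad G_t=I+\sum_{i\text{ live}}u_t(i)\Sigma_i,$$
$$\kappa_t(i)=\mathrm{tr}(G_t^{-1}\Sigma_i)+\frac1{u_t(i)}.$$
Note that $\kappa_t$ is nonincreasing in $t$. The cost and bonus are
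$$g_t=\mathbf 1\{t\ge t_0\}\,t^2\,\frac{1+Q_{t-1}}{\nu_t}\,\kappa_{\tau(t)},\qquad\beta_t=1000\,\iota T\,t\,\kappa_t.$$
On triples that are not live, $g_t$, $\beta_t$, $\kappa_t$ and $1/\nu_t$ are read as zero.

Let $q_t(i)$ be the largest power of two at most $\nu_t(i)$. Let $\hat p_{t,i}$ be the empirical law of the first $q_t(i)$ entries for $i$ in bank $(z,e_z,\tau(t))$. Abort if there are too few entries. A pair is admissible if
$$y\in\mathcal D(\hat p_t),\qquad\langle y,b\rangle\le2\gamma,\qquad\|c-R(y)\|\le2H\gamma+4H\sqrt{\iota\langle y,1/\nu_t\rangle}.\tag{7}$$

**Stage 2: Portfolio.** Put $\bar W_s=2W_s/(s(s+1))$. An epoch with $t$ accepted plans gives weight $1/2$ to each of $\pi(\bar W_1),\dots,\pi(\bar W_t)$, and additional weight $t/2$ to $\pi(\bar W_t)$. A closing plan gives weight one to $\bar\pi_z$. The portfolio collects these contributions from all epochs so far. Comparing the coefficients of each $y_s$ shows that
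$$\tfrac12\sum_{s\le t}\bar W_s+\tfrac t2\,\bar W_t=Q_t.\tag{8}$$

## B Proofs for the Finite-Horizon Setting

### B.1 High-Probability Events and Common Lemmas

Every count in a call to TRANSFER is bounded by a fixed polynomial in $Z,M,S,A,H,H/\eta$ and $\iota$. For large $C_0$, all logarithms of counts and all harmonic sums below are therefore at most $\iota$. In particular, each group has at most $\iota$ epochs.

We apply the inequalities of Appendix C polynomially many times, and each application fails with probability at most a polynomial times $e^{-\iota}$. For large $C_0$, the total failure probability is at most $\delta$. We work on the event that none fails. By Lemma 8 and a union bound over sample sizes, (6) holds for $p=P(x|i)$ throughout the basic version and Stage 1.

When proving Proposition 1(c), we fix a Markov policy $\pi^*$ with $J(\pi^*)\in\mathcal C$.

**Lemma 1 (Killing).** If a killed model is entrywise at most $P$, and $y$ is the occupancy measure of $\pi$ in it, then $y\le d^\pi$ and $\|J(\pi)-R(y)\|\le H\langle y,b\rangle$.

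*Proof.* Couple the killed and true trajectories so that they agree until killing. Killing has probability $\langle y,b\rangle$ and changes a return by at most $H$. ∎

**Lemma 2 (Load balancing).** Suppose that in every round (3) has a feasible point with plans $y^*$. Suppose also that every initial segment of every epoch satisfies
$$\sum\langle y,\beta\rangle+\sum\langle y^*,g-\beta\rangle\le B.\tag{9}$$
Then $\sum_z2^{e_z}\le2Z$ at all times.

*Proof.* By (9), on such a segment,
$$\sum\langle y-y^*,g-\beta\rangle\ge\sum\langle y,g\rangle-B.$$
The right side is at least $2B$ for a closed epoch and at least $-B$ for an open one. Multiply the inequality for epoch $e$ by $2^e$, and sum over epochs and groups. The left side becomes nonpositive, by optimality in (3). Hence
$$0\ge\sum_z\big(2B(2^{e_z}-1)-B\,2^{e_z}\big)=B\sum_z(2^{e_z}-2).\qquad∎$$

Call a portfolio *accurate* if the weighted sum of its true return vectors is within $\eta T$ of the sum of the group's promises. If all portfolios are accurate after round $l$, the deployed returns are within $\eta$ of
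$$(1-l/T)J(\bar\pi)+T^{-1}\sum_{l'\le l}c^{l'},$$
where every $c^{l'}\in\mathcal C$. Accuracy thus gives parts (a) and (b) of Proposition 1 for the rounds.

### B.2 Proof of Proposition 1: Basic Version

By (6), $\underline P_t\le P$ and
$$P(x|i)-\underline P_t(x|i)\le2\sqrt{2\iota P(x|i)/N(i)}+2\iota/N(i).$$
Summing over $x$ and using $b_t\le1$ gives $b_t\le5\sqrt{S\iota/N}$.

By Lemma 1, episode $s$ visits $i$ with probability at least $Q_s(i)/T$. Lemma 9 then gives $N\ge(\nu_t-1)/2-\iota$ in round $t$. This is at least $\nu_t/4$ when $\nu_t\ge6\iota$. In all cases, therefore, $b_t\le10\sqrt{S\iota/\nu_t}$.

*Accuracy.* We use
$$a\le2\ln(1+a)\qquad\text{for }a\in[0,1].\tag{10}$$
It gives $\sum_s\langle y_s,1/(1+Q_{s-1})\rangle\le2n\iota$. Closing plans contribute error at most $\iota H$, and accepted plans have total cost at most $3B\iota$. By Lemma 1, admissibility and Cauchy–Schwarz, the portfolio error is at most
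$$\iota H+20H\sqrt{S\iota}\sum_{s\text{ accepted}}\langle y_s,\nu_s^{-1/2}\rangle\le\iota H+20H\sqrt{S\iota}\sqrt{2n\iota\cdot3B\iota}.$$
This is at most $71\iota^2\sqrt{H^4S^2AT}\le\eta T$.

*No abort.* Let $y_t^*$ be the occupancy measure of $\pi^*$ in $\underline P_t$. By Lemma 1, it is admissible with promise $J_z(\pi^*)$, and $y_t^*\le d^{\pi^*}$. Since $Q_{t-1}=T(\nu_t-\nu_{t-1})$ for $t\ge2$,
$$\sum_tg_t(i)\le T+T\ln\nu_T\le2\iota T.$$
The entries of $d^{\pi^*}$ sum to $H$, so (9) holds. Lemma 2 gives (c). ∎

### B.3 Proof of Proposition 1: Refined Version

Call a family $p'$ *close* if $e^{-1/(4H)}p_i\le p'_i\le e^{1/(4H)}p_i$ for every live $i$. For two close families, path probabilities differ by a factor at most $e^{1/2}$. Their occupancy measures therefore agree within a factor of two. So do their variances, since $\mathrm{Var}_p(V)=\min_a\sum_xp(x)(V(x)-a)^2$.

Let $V$ be the value function of a Markov policy $\pi$ on task $m$ in the killed model $p$. Its entries lie in $[0,H]$. We use two standard facts:
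$$R(d^{\pi,p'})_m-R(d^{\pi,p})_m=\sum_id^{\pi,p'}(i)(1-b(i))(p'_i-p_i)V,\tag{11}$$
$$\sum_id^{\pi,p}(i)(1-b(i))\mathrm{Var}_{p_i}(V)\le H^2.\tag{12}$$
The first follows by telescoping the Bellman equations. The second holds because the successor draws contribute orthogonal martingale increments to a return in $[0,H]$.

**Lemma 3 (Coarse model).** Throughout Stage 1, $(1-b)p\le P$ and $p^0$ is close. For live $i$, we have $P(\mathcal K_i|i)\ge1/3$ and $N(i)P(x|i)\ge n_0/2$ on $\mathcal K_i$. For every Markov policy $\pi$, the vector $y=d^{\pi,p^0}$ satisfies
$$\|J(\pi)-R(y)\|\le\psi(\langle y,b\rangle).$$

*Proof.* Fix a live $i$, and let $\hat P$ be its empirical kernel. Off $\mathcal K_i$, (6) gives $NP(x)\le2n_0$. Thus $P(\mathcal K_i)\ge1-b$, which proves $(1-b)p\le P$.

On $\mathcal K_i$, (6) gives $NP(x)\ge n_0/2$, and then
$$|\hat P(x)-P(x)|\le2\sqrt{\iota P(x)/N}\le P(x)/(10H).$$
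This proves closeness. Also $\hat P(\mathcal K_i)\ge1-Sn_0/N\ge1/2$, so $P(\mathcal K_i)\ge1/3$. By Cauchy–Schwarz,
$$|(p_i^0-p_i)V|=\frac{\big|\sum_{x\in\mathcal K_i}(\hat P-P)(x)(V(x)-p_iV)\big|}{\hat P(\mathcal K_i)}\le4\sqrt{\frac{S\iota\mathrm{Var}_{p_i}(V)}{N}}=\frac{\sqrt{b(i)\mathrm{Var}_{p_i}(V)}}{10H}.$$
Now (11) and (12) give $\|R(y)-R(d^{\pi,p})\|\le\sqrt{\langle y,b\rangle}$. Lemma 1 adds at most $2H\langle y,b\rangle$. ∎

**Lemma 4 (Stage 1).** Every Stage 1 policy satisfies Proposition 1(a). If $\pi^*$ exists, the stage does not abort, and it ends with $\langle d^{\pi^*_z,p_z^0},b_z\rangle\le\gamma$ for all $z$.

*Proof.* By Lemma 3, the deployed returns are within $2\alpha\psi(U)\le\eta$ of $\alpha c+(1-\alpha)J(\bar\pi)$. The same lemma makes $\pi^*$ feasible, which gives the stated bound when the stage ends.

It remains to show that $K_1$ is not reached. Let $X\in[0,ZH]$ be the sum of $b_z(i)$ over all triples visited in one episode. Its conditional mean is at least $\alpha U/2$. Summing harmonic series shows that the realized values total at most $3\iota ZnSn_0$. Lemma 9 gives $\sum\alpha U\le14\iota ZnSn_0$. On the other hand, $U>\gamma$ implies
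$$1/(\alpha U)\le8H/\eta+6\sqrt H\,\eta^{-3/2}.$$
These two bounds rule out $K_1$ episodes. ∎

For Stage 2, condition on Stage 1. For each bank and live $i$, draw an infinite i.i.d. sequence from $p_i$ in advance. Whenever a transition assigned to that bank lands in $\mathcal K_i$, it takes the next unused entry. This construction has the correct law.

The *ideal run* computes the same plans with access to the infinite sequences. The real run agrees with it unless a bank runs short. We analyze the ideal run, and then show that no bank runs short.

For a bank and a power of two $q\ge N(i)/2$, let $\hat p_i^q$ be the empirical law of the first $q$ entries. Lemma 3 gives $qp_i(x)\ge200\iota H^2$ on $\mathcal K_i$. By Lemma 8, all these estimates are close. Also $|V(x)-p_iV|^2\le\mathrm{Var}_{p_i}(V)/p_i(x)$, so Lemma 8 gives, for each of the $M$ value functions of $\pi^*$,
$$|(\hat p_i^q-p_i)V|\le2\sqrt{\iota\mathrm{Var}_{p_i}(V)/q}.\tag{13}$$
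The next lemma covers value functions that depend on the data.

**Lemma 5 (Uniform error bound).** For every bank $(z,e,\tau)$ that is read, every power of two $q\le K_1+T$, and every vector $V$,
$$\sum_{i\text{ live}:\,N(i)\le2q}\frac{q}{\kappa_\tau(i)}\big[(1-b(i))(\hat p_i^q-p_i)V\big]^2\le9\iota\,V^\top G_\tau V.$$

*Proof.* The ideal run computes $G=G_\tau$ and $\kappa=\kappa_\tau$ before it first reads this bank. They are therefore fixed once we condition on the other banks. Let $x_{i,1},x_{i,2},\dots$ be this bank's entries, and let $\mathbf e$ denote coordinate vectors. Consider the sum of independent centered matrices
$$Y=\sum_i\sum_{j\le q}\frac{1-b(i)}{\sqrt{q\kappa(i)}}\,G^{-1/2}(\mathbf e_{x_{i,j}}-p_i)\,\mathbf e_i^\top.$$
If $C_i$ is the covariance matrix of $\mathbf e_x$ under $p_i$, then $(1-b(i))^2C_i\preceq2\Sigma_i$. The three quantities in Lemma 10 are bounded as follows.

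- Since $1/\kappa(i)\le u_\tau(i)$, we have $\mathbb EYY^\top\preceq2I$.
- Since $\mathrm{tr}(G^{-1}\Sigma_i)\le\kappa(i)$, the diagonal matrix $\mathbb EY^\top Y$ is also at most $2I$.
- Since $p_i(x)\|G^{-1/2}(\mathbf e_x-p_i)\|_2^2\le\mathrm{tr}(G^{-1}C_i)$, each summand has squared norm at most $2/(q\min_xp_i(x))\le1/(100\iota)$.

Lemma 10 gives $\|Y\|_{\rm op}\le3\sqrt\iota$. Apply $Y^\top$ to $G^{1/2}V$. ∎

**Lemma 6 (Accuracy).** Every Stage 2 portfolio is accurate. An epoch with $t$ accepted plans contributes at least $Q_t(i)/(2T)$ to the deployed probability of visiting $i$.

*Proof.* Fix an epoch with at least $t$ accepted plans, so that $\sum_{s\le t}\langle y_s,g_s\rangle\le3B$. Put $\pi=\pi(\bar W_t)$.

*Step 1: The averaged model.* Define
$$\tilde p_i=\sum_{s\le t}s\,y_s(i)\hat p_{s,i}/W_t(i),$$
with $\tilde p_i=p_i$ if $W_t(i)=0$. This family is close. Averaging the flow equations of the plans shows that $\bar W_t=d^{\pi,\tilde p}$. Hence
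$$d^\pi\ge d^{\pi,p}\ge\bar W_t/2,\qquad\langle d^{\pi,p},b\rangle\le4\gamma.$$
Together with (8), this proves the claim about visits.

*Step 2: The error of one policy.* Let $V$ be a value function of $\pi$ in the killed model $p$. By (11), the corresponding entry of $R(\bar W_t)-R(d^{\pi,p})$ equals $2E/(t(t+1))$, where
$$E=\sum_{s\le t}\sum_is\,y_s(i)(1-b(i))(\hat p_{s,i}-p_i)V.$$
Closeness gives $|(\hat p_{s,i}-p_i)V|\le1$. The terms with $s<t_0$ therefore total at most $Htt_0$ in absolute value.

Suppose $t\ge t_0\ge2n$. By (12) and Step 1,
$$V^\top G_tV\le nH^2+tnH^2+2t(t+1)H^2\le4t^2H^2.$$
The same bound holds for $G_\tau$ with $\tau\le t$, since $G_\tau\preceq G_t$.

Let $a_{\tau,q,i}$ be the sum of $s\,y_s(i)$ over $s\in[t_0,t]$ with $\tau(s)=\tau$ and $q_s(i)=q$. Expanding the square gives
$$a_{\tau,q,i}^2\le2\sum s^2y_s(i)(1+Q_{s-1}(i)),$$
where the sum is over the same $s$. Since $1/q_s\le2/\nu_s$,
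$$\sum_{\tau,q,i}\frac{a_{\tau,q,i}^2\,\kappa_\tau(i)}{q}\le4\sum_{s\le t}\langle y_s,g_s\rangle\le12B.$$
There are at most $\iota^2$ pairs $(\tau,q)$. By Cauchy–Schwarz and Lemma 5, the terms of $E$ with $s\ge t_0$ total at most $\sqrt{12B}\sqrt{9\iota^3\cdot4t^2H^2}$. As $t_0\le4n\le\sqrt B$, we obtain $|E|\le22Ht\iota^{3/2}\sqrt B$ for every $t$. Lemma 1 now gives
$$\|J(\pi(\bar W_t))-R(\bar W_t)\|\le4H\gamma+\frac{44H\iota^{3/2}\sqrt B}{t+1}.$$
Sum these bounds with the weights in (8). The epoch's weighted true returns are within $4H\gamma t+44H\iota^{5/2}\sqrt B$ of $R(Q_t)$.

*Step 3: The promises.* We have $u_s\le s(1+Q_{s-1})$ and $\kappa_{\tau(s)}\ge1/u_s$. Hence $g_s\ge s/\nu_s$ for $s\ge t_0$, and
$$\sum_{t_0\le s\le t}\sqrt{\langle y_s,1/\nu_s\rangle}\le\Big(\sum_{s\le t}\frac1s\Big)^{1/2}(3B)^{1/2}\le\sqrt{3\iota B}.$$
Use (7) for these plans and the trivial bound $H$ for the earlier ones. The sum of the promises is then within $2H\gamma t+8H\iota\sqrt B$ of $R(Q_t)$.

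A closing plan adds at most $H$. Summing over at most $\iota$ epochs, the portfolio error is at most
$$6H\gamma T+53H\iota^{7/2}\sqrt B\le\tfrac34\eta T+3400H\iota^{9/2}\sqrt{nT}\le\eta T.\qquad∎$$

**Lemma 7 (No abort).** No bank runs short. If $\pi^*$ exists, the hypotheses of Lemma 2 hold.

*Proof. Banks.* By Lemma 9, the probabilities of visiting $i$ under the Stage 1 policies sum to at least $(N(i)-\iota)/2$. A visit to a live $i$ is stored with probability at least $1/3$. By Lemmas 6 and 9, a bank read at local time $t$ has at least
$$\frac{13}{12}(N(i)-\iota)+\frac1{12T}\sum_{s<t}Q_s(i)-\iota\ge\nu_t(i)$$
entries for $i$. Here we used $N(i)\ge25\iota$.

*Feasibility.* Put $d^*=d^{\pi^*,p}$ and $y_t^*=d^{\pi^*,\hat p_t}$, so that $d^*/2\le y_t^*\le2d^*$. By Lemma 4 and closeness, both $\langle y_t^*,b\rangle$ and $\langle d^*,b\rangle$ are at most $2\gamma$. Lemma 1 and (11)–(13) give
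$$\|J_z(\pi^*)-R(y_t^*)\|\le2H\gamma+4H\sqrt{\iota\langle y_t^*,1/\nu_t\rangle}.$$
Thus (7) holds.

*The comparator's cost.* As in B.2, over an epoch we have $\sum_t(1+Q_{t-1})/\nu_t\le13\iota T$ on each live triple. For a power of two $\tau\ge t_0$, it follows that
$$\sum_{\tau\le t<2\tau}\langle y_t^*,g_t\rangle\le104\,\iota T\tau^2\langle d^*,\kappa_\tau\rangle.$$
Since $\kappa_t$ is nonincreasing,
$$\sum_{\tau/2\le t<\tau}\langle y_t^*,\beta_t\rangle\ge125\,\iota T\tau^2\langle d^*,\kappa_\tau\rangle.$$
Each block of costs is thus covered by the preceding block of bonuses. On every initial segment, $\sum\langle y_t^*,g_t-\beta_t\rangle\le0$.

*The learner's bonus.* Put $D_t=\sum_it\,y_t(i)\Sigma_i$. Then $D_t\preceq G_t$ and $G_{t+1}\succeq G_t+D_t$. Applying (10) to eigenvalues gives
$$\mathrm{tr}(G_t^{-1}D_t)\le2\ln(\det G_{t+1}/\det G_t).$$
Likewise, $t\,y_t(i)/u_t(i)\le2\ln(u_{t+1}(i)/u_t(i))$. The matrices have dimension at most $n$, so telescoping gives $\sum_t\langle t\,y_t,\kappa_t\rangle\le4n\iota$. Therefore $\sum_t\langle y_t,\beta_t\rangle\le B$, and (9) follows. ∎

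Lemmas 2, 4, 6 and 7 prove (a)–(c). The replayed policies satisfy (a) because they are Stage 1 policies. The number of episodes is $O(\iota T+\iota^2K_1)$. This gives the second expression in (2), because
$$ZS^2AH^{7/2}\eta^{-3/2}\le H^3SA/\eta^2+Z^2H^4S^3A/\eta.\qquad∎$$

### B.4 Proof of Theorem 1

By Hoeffding's inequality, Proposition 1 and $\sum_j(j+1)\delta_j<\delta$, the following event has probability at least $1-\delta$. In every phase $\|\hat J-J(\bar\pi)\|\le\eta_j$, and every call satisfies (a)–(c). We work on this event.

*Fairness.* If phase $j$ passes the test in Step 1, its incumbent has gap at most $\epsilon-2\eta_j$. By (a), every policy deployed in the phase is fair. By (b), every returned policy has gap at most $\epsilon-3\eta_j$. All incumbents are therefore fair as well.

*Welfare.* Suppose $12\eta_j\le\Delta$. The incumbent entering phase $j-1$ is either $\pi^0$ or a policy returned earlier. In both cases its gap is at most $\epsilon-6\eta_{j-1}$, so that phase passes the test.

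By (c), its bisection maintains $v_+\ge F^*(\epsilon-5\eta_{j-1})$. It ends with $v_+-v_-\le\eta_{j-1}$ and with an incumbent of welfare at least $v_--\eta_{j-1}$. The incumbent of phase $j$ therefore satisfies
$$F(J(\bar\pi))\ge F^*(\epsilon-10\eta_j)-4\eta_j.$$
Every target $v$ in phase $j$ is at least $F(J(\bar\pi))-\eta_j$. By (a) and concavity, every policy deployed in phase $j$ has welfare at least $F^*(\epsilon-10\eta_j)-6\eta_j$.

*Timing.* It remains to show that $12\eta_j\le w_k$ when episode $k$ lies in phase $j$. This is immediate if $2^j>12k$. Otherwise $j$ and $\iota$ are $O(\ln(4ZMSAHk/\delta))$. Moreover, $k$ is at most $O(j^2)$ times the expression (2) at $\eta_j$. Solving for $\eta_j$ proves the claim. ∎

### B.5 Proof of Theorem 2

If $w_k\le\Delta$, concavity gives $F^*(\epsilon)-F^*(\epsilon-w_k)\le\Gamma w_k$. Episode $k$ then has regret at most $Z(1+\Gamma)w_k$. If $w_k>\Delta$, its regret is at most $ZH$. Both bounds are at most $2ZHw_k/\Delta$, and summing gives (4).

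Only $\tilde O(H^3SA/\Delta^2+Z^2H^4S^3A/\Delta)$ episodes $k\le K$ have $w_k>\Delta$. Counting these separately gives (5).

Now let $M=1$. The attainable returns of group $z$ form an interval with some upper endpoint $a_z$. Put $a=\min_za_z$. For $\lambda\ge\epsilon^0$, every attainable vector with gap at most $\lambda$ is dominated by $(\min\{a_z,a+\lambda\})_z$. This vector has gap at most $\lambda$. It is attainable, because it lies between $J(\pi^0)$ and $(a_z)_z$. Hence
$$F^*(\lambda)=Z^{-1}\sum_z\min\{a_z,a+\lambda\},$$
and $\Gamma\le1$. ∎

### B.6 Proof of Theorem 3

Let $L=\lfloor H/5\rfloor$, and let $D$ be the largest integer with $2^{D+1}-1\le S-5$. Then $L\ge H/6$, $\epsilon\le L/8$, $D\le L-2$ and $2^D\ge S/8$. Put
$$n'=L2^DA\ge8,\qquad\theta=\tfrac18\sqrt{n'/K}.$$
The condition on $K$ gives $L\theta\le\Delta/8$.

The states are a waiting state, a binary tree of depth $D$, a success state, and three states $s_{00},s_{10},s_{11}$. The subscripts give the rewards of two tasks. All other rewards are zero, and any further tasks copy the first.

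**Group 1.** It starts in the waiting state. At steps $1,\dots,L$, action 1 enters the root and the other actions wait. Movement down the tree is deterministic. An entry time, a leaf and an action at that leaf form an *option*, so there are $n'$ options.

One hidden option reaches the success state with probability $1/2+\theta$. Every other option, and waiting through step $L$, succeeds with probability $1/2$. Failure leads to $s_{00}$. The outcome is held until step $2L$. Steps $2L+1,\dots,3L$ are spent in $s_{10}$ after success and in $s_{00}$ after failure.

If the hidden option is tried with probability $p$, this part of the episode earns $V=L(1/2+\theta p)$ on the first task.

**Other groups.** They stay in $s_{00}$ through step $3L$. For every group, the state entered after step $3L$ is held through step $5L$. Any remaining steps are spent in $s_{00}$.

**One task.** After step $3L$, group 1 moves to $s_{00}$, and the other groups choose between $s_{10}$ and $s_{00}$. The initial policy waits in group 1 and gives the others return $L/2+\epsilon^0$. Fairness caps their returns at $V+\epsilon$. Every group therefore loses at least $L\theta(1-p)$ relative to the optimum.

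**Several tasks.** At step $3L$, group 1 chooses between $s_{11}$ and $s_{00}$. Its returns are $(V+y,\ y)$, where it can choose any $y\in[0,2L]$.

Put $o=L/2+2\epsilon^0$ and $\Delta'=2\Delta+L\theta\le3\Delta$, so that $o+\Delta'\le L$. For the other groups, action 1 at step $3L$ leads to $s_{11}$ with probability $1/2$ and to $s_{10}$ with probability $(o+\Delta')/(2L)$. Other actions lead to $s_{10}$ with probability $o/(2L)$. The remaining probability goes to $s_{00}$. Using action 1 with probability $\xi$ gives returns
$$(\xi L+o+\xi\Delta',\ \xi L).$$

The initial policy waits, takes $y=\epsilon^0$, and takes $\xi=0$. Its gap is $\epsilon^0$. The policy with $p=\xi=1$ and $y=L+\epsilon$ is fair.

For any fair policy, add two constraints between group 1 and another group, one for each task. They give $o+\xi\Delta'-V\le2\epsilon$, which is equivalent to
$$(1-\xi)\Delta'\ge L\theta(1-p).$$
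Fairness also gives $y\le\xi L+\epsilon$. Every group therefore loses at least $L^2\theta(1-p)/(3\Delta)$ on every task.

**Finding the hidden option.** Let $\mathbb P_0$ be the law of the interaction when all options succeed with probability $1/2$ and everything else is unchanged. Let $p_k(\omega)$ be the probability that $\pi^k$ tries option $\omega$. Some $\omega$ has $\mathbb E_0\sum_kp_k(\omega)\le K/n'$, and Markov's inequality gives
$$\mathbb P_0\Big(\sum_kp_k(\omega)\le K/2\Big)\ge3/4.$$
Make $\omega$ the hidden option. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le4\theta^2K/n'=1/16.$$
By Pinsker's inequality, the same event has probability above $1/2$ under $\mathbb P_\omega$. With probability at least $1/4$, it occurs and all policies are fair. The regret is then at least $ZL\theta K/2$ for one task, and at least $ZL^2\theta K/(6\Delta)$ for several. Since $L\theta K=\Omega(\sqrt{H^3SAK})$, the theorem follows. ∎

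### B.7 Proof of Proposition 2

Take identical groups, $\epsilon=2$ and $\epsilon^0=0$. From the initial state, action $a\in\{1,2\}$ succeeds with probability $\sigma_a$ and then pays one on task $a$ only. Failure pays nothing. Let $\sigma_2=1/2$ and $\sigma_1=1/2\pm\theta$. Choose $\theta>0$ so small that the two laws of the interaction are within $1/3$ in total variation.

Let $\xi$ be the probability of action 1, averaged over groups and episodes. Under the plus sign, task 1 has regret at least $ZK(1-\xi)/2$. Under the minus sign, task 2 has regret $ZK\xi/2$. Finally,
$$\mathbb P_+(\xi\le1/2)+\mathbb P_-(\xi\ge1/2)\ge2/3.\qquad∎$$

## C Supporting Lemmas

**Lemma 8 (Bernstein).** Let $X_1,\dots,X_q$ be i.i.d. and centered, with variance $\sigma^2$ and $|X_j|\le\rho$. With probability at least $1-2e^{-\iota}$,
$$\Big|\sum_jX_j\Big|\le\sqrt{2q\sigma^2\iota}+\rho\iota.$$

**Lemma 9 (Nonnegative increments).** Let $X_k\in[0,\rho]$ be adapted, with conditional means $\bar X_k$. With probability at least $1-2e^{-\iota}$, all partial sums satisfy
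$$\tfrac12\sum\bar X_k-\rho\iota\le\sum X_k\le2\sum\bar X_k+\rho\iota.$$

*Proof.* Rescale to $\rho=1$. Apply Ville's inequality to the supermartingales $\exp\sum_k(\lambda X_k-(e^\lambda-1)\bar X_k)$ for $\lambda=\pm1$. ∎

**Lemma 10 (Tropp, 2012, Theorem 1.6).** Let $Y$ be a sum of independent centered $d_1\times d_2$ matrices, each of operator norm at most $\rho$. If $\mathbb EYY^\top\preceq\sigma^2I$ and $\mathbb EY^\top Y\preceq\sigma^2I$, then for $a\ge0$,
$$\Pr(\|Y\|_{\rm op}\ge a)\le(d_1+d_2)\exp\Big(-\frac{a^2/2}{\sigma^2+\rho a/3}\Big).$$
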